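# GAUSSIAN FLUCTUATIONS AROUND THE PARISI SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse of the ultrametric Hessian is shown to be the covariance of the actual fluctuations of a spin glass. We consider Ising models with even mixed interactions on a fixed finite lattice with $N\to\infty$ spins per site. For a generic mixture in a nonzero field, at any temperature and with any pattern of replica symmetry breaking, the nonuniform modes of the local overlaps are asymptotically Gaussian given the global overlaps. Their covariance is the replica propagator, and the free energy differs from that of the mean field model by the one-loop determinant, up to $o(1)$. Pure pair interactions and zero field are covered after adding a perturbation that vanishes slowly with $N$. The uniform mode is not treated. We also prove, for all even mixtures, temperatures and fields, that the Hessian of the Parisi solution has nonnegative spectrum in every sector. For pair interactions in a nonzero field, the limiting variance at momentum $\mathbf p$ is of order $|\mathbf p|^{-3}$ throughout the symmetry broken phase.

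PACS classification numbers: 75.10.Nr, 05.50.+q.

## 1. Introduction

Replica field theory treats a spin glass of finite range by expanding around Parisi's mean field solution. The propagator of this expansion is the inverse of a Hessian with four replica indices. Temesvári, De Dominicis and Kondor [1] reduced every matrix with this symmetry to replicon eigenvalues and a family of kernels; see also [2,3]. Their reduction is exact for an integer number $n$ of replicas. It leaves open whether the Hessian is nonnegative at $n=0$, and whether its inverse describes the fluctuations of a real spin system.

As to the first question, the spectrum has been computed near the critical temperature [4] and studied near zero temperature [5]. The convexity theorem of Auffinger and Chen [6] concerns the longitudinal directions, and the lowest replicon eigenvalues are known to be nonnegative [7,8]. We know of no proof for the anomalous sector at a general temperature.

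As to the second, central limit theorems for Ising overlaps are available in replica symmetric regimes [9,10], now up to the de Almeida–Thouless line [11], and for several species [12]. With replica symmetry breaking (RSB), the results we know describe the overlaps on the scale of order one. They include ultrametricity [13,14], the synchronization of species [15], local overlap laws in the Kac limit [16] and in high dimension [17], and the overlap law of unperturbed even models [18].

We answer the first question for all even mixed $p$-spin models. We answer the second for the nonuniform modes of a fixed finite lattice with many spins per site, assuming a generic mixture and a nonzero field. Other even mixtures and zero field are reached through a vanishing perturbation. Nothing is assumed about the Parisi measure. The uniform mode, and lattices growing with $N$, are outside our results.

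Three observations make this possible. The kernels of [1] are Gram matrices of martingale increments, which gives stability. In the cavity expansion of a nonuniform mode the leading term cancels exactly, so no rate of convergence to the Parisi solution is needed. Finally, the rules for summing over $n=0$ replicas survive conditioning on rare events, so all errors are small relative to the moments being estimated.

Sec. 2 gives the definitions and the statements. Sec. 3 treats the Hessian, Sec. 4 the rare events, Sec. 5 the Gaussian limit, and Sec. 6 long wavelengths. A bound for two coupled replicas is proved in the Appendix.

## 2. Definition of the model and of the propagator

*The model*

Each site $x$ of a finite set $V$ carries $N$ Ising spins $\sigma_{x,i}$. The local and global overlaps of two replicas are

$$R_{ab}(x)=\frac1N\sum_{i=1}^N\sigma^a_{x,i}\sigma^b_{x,i},\qquad \bar R_{ab}=\frac1{|V|}\sum_xR_{ab}(x).\tag1$$

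Let $\xi(q)=\sum_\ell\beta_\ell^2q^\ell\not\equiv0$, where $\ell=2,4,\dots$ and $\sum2^\ell\beta_\ell^2<\infty$. We call $\xi$ **generic** if $\sum_{\beta_\ell\ne0}1/\ell=\infty$. Let $\psi$ be a doubly stochastic matrix on $V$ such that $J=\psi^\top\psi$ is irreducible. The Hamiltonian is the centered Gaussian process with

$$\mathbb E\,H(\sigma^a)H(\sigma^b)=N\sum_{y\in V}\xi\big((\psi R_{ab})(y)\big).\tag2$$

The Gibbs measure $\Omega$ is proportional to $\exp(H+h\sum\sigma_{x,i})$, its partition function is $\mathcal Z_N$, and $\nu=\mathbb E\,\Omega^{\otimes\infty}$. For $\xi=\beta^2q^2/2$ this is an Edwards–Anderson model with coupling variances $\beta^2J_{xx'}/N$.

Let $e$ run over an orthonormal eigenbasis of $J$ in the complement of the constants. The eigenvalues $\kappa_e$ lie in $[0,1)$. We study the modes

$$Z_{ab}(e)=\sqrt N\sum_xe(x)R_{ab}(x).\tag3$$

For a translation invariant short range $\psi$ on a torus these are Fourier modes, and $1-\kappa_e$ is of order $\mathbf p^2$ at small momentum.

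*The Parisi solution*

For a probability measure $\mu$ on $[0,1]$ put $\zeta(q)=\mu[0,q]$. With primes on $\Phi$ denoting space derivatives, solve

$$\partial_q\Phi=-\tfrac12\xi''(q)\,(\Phi''+\zeta\Phi'^2),\qquad \Phi(1,\cdot)=\log2\cosh.\tag4$$

We use the following known facts.

- The mean field free energy per spin tends to $\mathcal P=\min_\mu\{\Phi(0,h)-\frac12\int_0^1q\xi''\zeta\,dq\}$ [19]. The minimizer is unique [6] and is denoted by $\mu$ from now on. Moreover $\mathcal P$ is differentiable in $\beta_\ell$, with derivative $\beta_\ell(1-\mu(q^\ell))$ [14].
- One has $|\Phi'|<1$ and $0<\Phi''\le1$. Along the diffusion $dX=\xi''\zeta\Phi'dq+\sqrt{\xi''}\,dW$, $X(0)=h$, the process $m(q)=\Phi'(q,X(q))$ is a martingale with $d\langle m\rangle=\xi''\Phi''^2dq$, and $\Phi''(q,X(q))$ has drift $-\zeta\,d\langle m\rangle$ [6].
- Put

$$\Gamma(q)=\mathbb E\,m(q)^2,\qquad \gamma=\Gamma'=\xi''\,\mathbb E\,\Phi''^2,\qquad g(q)=\int_0^q\xi''(s)(\Gamma(s)-s)\,ds.\tag5$$

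 Every $q\in\operatorname{supp}\mu$ maximizes $g$ and satisfies $\Gamma(q)=q<1$ and $\gamma(q)\le1$ [7,8].

*Ultrametric matrices at $n=0$*

Fix a compact set $S$ with $\operatorname{supp}\mu\subset S\subset[0,1)$. A **tree** on a finite set $I$ of replicas is a symmetric matrix $A$ with unit diagonal, other entries in $S$, and $A_{ab}\ge\min(A_{ac},A_{bc})$. There is exactly one law $\pi_A$ on the trees extending $A$ to a new replica $c$ such that, for all continuous $f$ and all $a\in I$,

$$|I|\;\mathbb E f(A_{ac})=\mu(f)+\sum_{b\in I\setminus\{a\}}f(A_{ab}).\tag6$$

It is unique because the events $\{A_{ac}>s\}$ are nested or disjoint and generate the σ-field. If $S=\operatorname{supp}\mu$ is finite, (6) is the Ghirlanda–Guerra identity of the Ruelle cascade [14]. Weak limits give existence in general, and uniqueness makes $\pi_A$ jointly continuous in $A$ and $\mu$. Adding replicas one at a time produces the Ruelle cascade array of $\mu$.

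The replica sum at $n=0$ is

$${\sum_c}'\varphi_c=\sum_{c\in I}\varphi_c-|I|\;\mathbb E_{\pi_A}\varphi_{\rm new}.\tag7$$

An **ultrametric matrix** $M_{ab,cd}$ is a function of the tree on $\{a,b,c,d\}$, symmetric within each pair and zero if $a=b$ or $c=d$. With $\sum'_{c<d}=\frac12\sum'_c\sum'_{d\ne c}$, the product is

$$(MM')_{ab,cd}={\sum_{a'<b'}}'M_{ab,a'b'}M'_{a'b',cd}.\tag8$$

It is bounded for the supremum norm.

Cut $S$ into consecutive nonempty cells $S_0,\dots,S_R$. Write $a\cap b=r$ if $A_{ab}\in S_r$, and $a\cap a=R+1$. A **step matrix** depends only on these labels. By (6), the sum (7) gives the box $\{c:a\cap c\ge k\}$ the size $p_k=\mu(S_0\cup\dots\cup S_{k-1})$. For step matrices, therefore, (8) is the product of [1] at these box sizes. Its structure constants are polynomials in the $p_k$, so identities valid for all admissible integer sizes, such as associativity, hold for all sizes.

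Let $\mathcal U$ be the Banach algebra of uniform limits of step matrices. The continuous matrices form a closed subalgebra.

Given a tree, run copies $X^a$ of the diffusion whose noises agree up to time $A_{ab}$ and are independent afterwards. Draw spins $\varepsilon^a$ independently with means $\tanh X^a(1)$, and set

$$C_{ab,cd}=\operatorname{Cov}(\varepsilon^a\varepsilon^b,\varepsilon^c\varepsilon^d),\qquad B_{ab,cd}=C_{ab,cd}\,\xi''(A_{cd}).\tag9$$

These matrices are continuous. The Hessian of the replica free energy is $\xi''(1-B)$, and we refer to $1-B$ as the Hessian.

*The results*

**Theorem 1.** *For all $\xi$ and $h$, the spectrum of $B$ in $\mathcal U$ lies in $(-\infty,\max_S\gamma]$, and off this half-line the resolvent is a continuous matrix. In particular, for $S=\operatorname{supp}\mu$ the Hessian has real, nonnegative spectrum.*

Thus for $0\le\kappa<1$ we can define the propagator

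$$G^\kappa=(1-\kappa B)^{-1}C.\tag{10}$$

We write $G^\kappa(q)$ for its element $G^\kappa_{12,12}$ at $A_{12}=q$. For pair interactions, $1+\kappa\beta^2G^\kappa=\kappa^{-1}\big(\kappa^{-1}-1+(1-B)\big)^{-1}$. This is the free propagator of [3], with kinetic term $\kappa^{-1}-1$.

**Theorem 2.** *Let $\xi$ be generic and $h\neq0$. Under $\nu$, the variables $\bar R_{ab}$ and $Z_{ab}(e)$ converge jointly, in law and with all moments, as $N\to\infty$. The limit $A$ of $\bar R$ is the Ruelle cascade array of $\mu$. Given $A$, the limiting modes are centered Gaussian, with*

$$\mathbb E\,[Z_{ab}(e)Z_{cd}(e')\mid A]=\delta_{ee'}\,G^{\kappa_e}_{ab,cd}.$$

**Theorem 3.** *Under the same assumptions, let $\mathcal Z^{\rm MF}$ be the partition function of the mean field model $(\xi,h)$ with $N|V|$ spins. Then*

$$\lim_{N\to\infty}\big(\mathbb E\log\mathcal Z_N-\mathbb E\log\mathcal Z^{\rm MF}\big)=-\frac14\sum_e\int_0^{\kappa_e}d\kappa\int\xi''(q)\,G^\kappa(q)\,\mu(dq).\tag{11}$$

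The right side is the one-loop term $-\frac12\sum_e\operatorname{tr}\log(1-\kappa_eB)$, where $\operatorname{tr}M=-\frac12\int M_{12,12}\,d\mu$ is the trace per replica.

**Corollary.** *Let $\xi$ and $h$ be arbitrary. Take generic $\xi_j$ with $\sum_\ell2^\ell|\beta_{\ell,j}^2-\beta_\ell^2|\to0$, and nonzero $h_j\to h$. If $j(N)\to\infty$ slowly enough, Theorems 2 and 3 hold for the models $(\xi_{j(N)},h_{j(N)})$, with the $\mu$ and $G$ of $(\xi,h)$.*

**Theorem 4.** *Let $\xi=\beta^2q^2/2$, and suppose that $\mu$ is not a point mass. For $\frac12\le\kappa<1$, the limiting variance $\int G^\kappa(q)\,\mu(dq)$ is at least $c(1-\kappa)^{-3/2}$. If $h\ne0$, it is also at most $K(1-\kappa)^{-3/2}$. The positive constants depend only on $\beta$ and $h$.*

A $|\mathbf p|^{-3}$ singularity was found near the critical temperature by the replica method; see [3].

Below, $K$ and the constants in $O(\cdot)$ are independent of $N$ and of the cells.

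## 3. The spectrum of the Hessian

*The kernels*

A step matrix has elements of two kinds.

- $M_j^{r,s}$ has $a\cap b=r$, $c\cap d=s$, largest cross overlap $a\cap c=j$, and $b\cap d=\min(r,s,j)$.
- $M^r_{k,l}$, for $k,l\ge r$, has $a\cap b=c\cap d=r$, $a\cap c=k$ and $b\cap d=l$. Thus $M^r_{k,r}=M^{r,r}_k$.

Put $M_{-1}=0$, and let $\omega_j(r)$ be $\frac12$ for $j\le r$ and $1$ for $j>r$. Define

$$\begin{aligned}L_k(r,s)&=\sum_{j=k}^{R+1}p_j\,\omega_j(r)\omega_j(s)\,(M^{r,s}_j-M^{r,s}_{j-1}),\qquad 0\le k\le R+1,\\ \lambda(r;k,l)&=\sum_{i=k}^{R+1}\sum_{j=l}^{R+1}p_ip_j\,(M^r_{i,j}-M^r_{i-1,j}-M^r_{i,j-1}+M^r_{i-1,j-1}),\qquad k,l>r.\end{aligned}\tag{12}$$

If all $p_j>0$, differences of $L$ and $\lambda$ recover $M$; quantities with an index $R+2$ are zero. With $\mu_r=p_{r+1}-p_r$, let $\Lambda_k$ and $W_k$ be diagonal, with entries

$$\Lambda_k(r)=\lambda(r;r+1,\max(k,r+1)),\qquad W_k(r)=\begin{cases}\mu_r,&r<k-1,\\ \mu_r+p_k,&r=k-1,\\2\mu_r,&r\ge k.\end{cases}\tag{13}$$

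The multiplication rule, eqs. (54) and (56) of [1], reads

$$\lambda^{MM'}=\lambda\lambda',\qquad L_k^{MM'}=\Lambda_kL'_k+L_k\Lambda'_k-L_kW_kL'_k.\tag{14}$$

Here $4L_k$ is the kernel of [1], and the block in sector $k$ is $\Lambda_k-L_kW_k$.

The rule does not require $M$ to be symmetric. Indeed, for integer sizes write $M=M^{\rm rep}+\sum U_rP^{rs}U_s^\top$. Here $(U_rf)_{ab}=(f_a+f_b)1_{a\cap b=r}$, the $n\times n$ Parisi matrix $P^{rs}$ has eigenvalues $L_k(r,s)$, and $M^{\rm rep}$ has $L=0$. On the $k$-th eigenspace one has $U_r^\top U_r=-W_k(r)$ and $M^{\rm rep}U_r=\Lambda_k(r)U_r$, which gives (14).

*Positivity*

Choose $q_r\in S_r$, and replace $C$ and $B$ by the step matrices obtained by evaluating them at these points. Perturb the $p_j$ slightly so that $0<p_0\le\dots\le p_{R+1}=1$. Our bounds will be uniform in this perturbation, which is removed at the end.

Let $\mathcal F_j$ be the history of one diffusion up to time $q_j$, and let $\mathcal F_{R+1}$ contain the whole path and its spin $\varepsilon$. Put $m_r=m(q_r)$, $m_{R+1}=\varepsilon$, and $f^r_j=\mathbb E[m_r\varepsilon\mid\mathcal F_j]$, with $\mathcal F_{-1}$ trivial. Averaging over the branches of the tree gives

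$$C^{r,s}_j=\operatorname{Cov}(f^r_j,f^s_j),\qquad C^r_{k,l}=\mathbb E\big[\mathbb E(m_k^2|\mathcal F_r)\,\mathbb E(m_l^2|\mathcal F_r)\big]-\Gamma(q_r)^2.$$

Since $f^r_j$ is a martingale in $j$,

$$L^C_k(r,s)=\sum_{j\ge k}p_j\,\omega_j(r)\omega_j(s)\,\mathbb E\big[(f^r_j-f^r_{j-1})(f^s_j-f^s_{j-1})\big].\tag{15}$$

So **every kernel $L_k^C$ is positive semidefinite**. Similarly,

$$\lambda^C(r;k,l)=\mathbb E[\chi_{r,k}\chi_{r,l}],\qquad\chi_{r,k}=\sum_{j\ge k}p_j\,\mathbb E[m_j^2-m_{j-1}^2\mid\mathcal F_r].\tag{16}$$

The $\chi_{r,k}$ are nonnegative and decrease in $k$. We also have

$$\Phi''(q,X(q))=\mathbb E\Big[1-m(1)^2+\int_q^1\zeta\,d\langle m\rangle\Bigm|X(q)\Big],$$

so $\chi_{r,r+1}=\Phi''(q_r,X(q_r))+o(1)$ uniformly as the cells shrink. Consequently

$$0\le\lambda^B(r;k,l)\le\lambda^B(r;r+1,r+1)=\gamma(q_r)+o(1).\tag{17}$$

*Regularity*

Put $d_j=q_j-q_{j-1}$ for $1\le j\le R$, and $d_0=d_{R+1}=1$. Then $\sum d_j\le3$. The drift of $X$ is bounded and Lipschitz, so its transition operators preserve Lipschitz functions. Also, a Lipschitz function of $X(q_k)$ has conditional variance $O(d_k)$ given $\mathcal F_{k-1}$. We obtain three estimates for $C$, and hence for $B$.

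(a) By (15), the entries of $L_k-L_{k+1}$ are $O(p_kd_k)$.

(b) By (16), the differences of $\lambda(r;k,l)$ in $k$ are $O(p_kd_k)$, and its mixed differences are $O(p_kp_ld_kd_l)$.

(c) For $1\le k\le R$, rows $k-1$ and $k$ of $L_{k+1}$ differ by $O(d_k)$, and so do $\Lambda_{k+1}(k-1)$ and $\Lambda_{k+1}(k)$.

To prove (c) for $L$, sum (12) by parts, noting that $p_j\omega_j(s)$ is monotone in $j$. It then suffices to bound

$$C^{k,s}_j-C^{k-1,s}_j=\operatorname{Cov}\big((m_k-m_{k-1})m_j,\;f^s_j\big),\qquad j\ge k.$$

This is $O(d_k)$ because $\mathbb E[m_jf_j^s|\mathcal F_k]$ is Lipschitz in $X(q_k)$ when $\mathcal F_{k-1}$ is fixed. For $\Lambda$, use $\chi_{k-1,k}=\chi_{k-1,k+1}+O(d_k)$ and $\chi_{k-1,k+1}=\mathbb E[\chi_{k,k+1}|\mathcal F_{k-1}]$. The variable $\chi_{k,k+1}$ is Lipschitz in $X(q_k)$, again by summation by parts.

*The inverse*

Fix a complex $z\notin(-\infty,\max_S\gamma]$, take the cells small, and set

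$$T_k=z-\Lambda^B_k+L^B_kW_k.$$

Consider the nonnegative form $\sum_rW_k(r)\xi''(q_r)|f(r)|^2$, whose total weight is bounded. By (15) and (17), the block $\Lambda_k^B-L_k^BW_k$ is symmetric for this form and bounded above by $\max_S\gamma+o(1)$. Hence $\|f\|\le K\|T_kf\|_\infty$ in the associated seminorm. Substituting this into $f=(z-\Lambda_k^B)^{-1}(T_kf-L_k^BW_kf)$ gives $\|T_k^{-1}\|_{\infty\to\infty}\le K$.

By (14), the inverse $Y$ of $z-B$ is given by

$$\lambda^Y=(z-\lambda^B)^{-1},\qquad L^Y_k=T_k^{-1}L^B_k\Lambda^Y_k.\tag{18}$$

Thus $L_k^Y$ is bounded, and $\lambda^Y$ satisfies (b). The identity $L^Y_k=\Lambda^Y_kL^B_k(\Lambda^Y_k-W_kL^Y_k)$ shows that $Y$ also satisfies (c). Next,

$$\begin{aligned}T_k(L^Y_k-L^Y_{k+1})={}&L^B_k\Lambda^Y_k-L^B_{k+1}\Lambda^Y_{k+1}+(\Lambda^B_k-\Lambda^B_{k+1})L^Y_{k+1}\\&-(L^B_k-L^B_{k+1})W_kL^Y_{k+1}-L^B_{k+1}(W_k-W_{k+1})L^Y_{k+1}.\end{aligned}\tag{19}$$

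The only nonzero entries of $W_k-W_{k+1}$ are $p_k$ at $k-1$ and $-p_k$ at $k$. So the last term is $O(p_kd_k)$, by (c) for $Y$ and the symmetry of $L^C$. The other terms are $O(p_kd_k)$ by (a) and (b).

Inverting (12), we find that the increments of $Y_j^{r,s}$ are $O(d_j)$ and the mixed increments of $Y^r_{k,l}$ are $O(d_kd_l)$. Therefore $\|Y\|_\infty\le K$, uniformly in the cells.

The step approximations converge uniformly to $B$. Hence $z-B$ is invertible in $\mathcal U$, and its inverse is their uniform limit of inverses. The resolvent lies in the closed subalgebra of continuous matrices for large $|z|$, and by analyticity it does so on the whole connected domain. This proves Theorem 1.

## 4. Replica sums on rare events

Now let $\xi$ be generic and $h\ne0$. Then $\Gamma(0)>0$, so $q_-=\min\operatorname{supp}\mu>0$. We take

$$S=\{q\in[q_-,1]:g(q)=\max g\}.$$

Since $g'(1)<0$, these are interior maxima. Thus $\Gamma(q)=q$ and $\gamma(q)\le1$ on $S$.

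An event is **negligible** if its $\nu$-probability is exponentially small in $N$. This section uses only limiting free energies, Gaussian concentration and exact Gaussian identities. It therefore also applies when $\xi$ and $\psi$ depend on $N$ and converge.

*The energies*

By convexity,

$$|V|\,\xi(\bar R)\le\sum_y\xi((\psi R)(y))\le\sum_x\xi(R(x)),$$

with equality on the diagonal. Gaussian comparison, as in [16], places our free energy between those of $|V|$ independent mean field systems and of a single large one. So $N^{-1}\mathbb E\log\mathcal Z_N\to|V|\mathcal P$ for all values of the coefficients.

Write $H=\sum\beta_\ell H_\ell$. Differentiability of $\mathcal P$, Chernoff's bound and Gaussian concentration show that any fixed deviation of $H_\ell(\sigma)/(N|V|)$ from $\beta_\ell(1-\mu(q^\ell))$ is negligible.

Call a polynomial $f=f_0+\sum f_\ell q^\ell$ **admissible** if it uses only degrees with $\beta_\ell\neq0$. By Müntz's theorem these polynomials are dense in $C[0,1]$. Put

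$$H_f=\frac1{|V|}\sum_\ell\frac{f_\ell}{\beta_\ell}H_\ell,\qquad\bar f(\sigma^a,\sigma^b)=\frac1{|V|}\sum_yf((\psi R_{ab})(y)).$$

Then, for every $\epsilon>0$,

$$\mathbb E H_f(\sigma)H(\sigma')=N(\bar f(\sigma,\sigma')-f_0),\qquad\{|H_f/N-f(1)+\mu(f)|>\epsilon\}\text{ is negligible.}\tag{20}$$

*The trees*

**Lemma 1.** *For every $\delta>0$, the event $\min_{q\in S}\max_x|R_{12}(x)-q|>\delta$ is negligible.*

This is proved in the Appendix. The next proof runs Panchenko's duplication argument [13] on the exponential scale.

**Lemma 2.** *For every $\delta>0$, the event $\bar R_{12}<\min(\bar R_{13},\bar R_{23})-\delta$ is negligible.*

*Proof.* For an $n\times n$ matrix $A$, let $E_\delta$ be the event that $|R_{ab}(x)-A_{ab}|<\delta$ for all $a,b\le n$ and all $x$. Call $A$ attainable along a subsequence if $\nu(E_\delta)=e^{-o(N)}$ along it for every $\delta$. Overlaps take polynomially many values. So if the lemma fails, Lemma 1 and compactness give an attainable non-ultrametric $3\times3$ matrix with off-diagonal entries in $S$.

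Let $A$ be attainable, with $n\ge2$ and off-diagonal entries at most $q^*\in S$. We claim that replica $n$ can be duplicated. That is, along a further subsequence there is an attainable extension with $A_{a,n+1}=A_{an}$ for $a<n$ and $A_{n,n+1}\le q^*$.

Suppose not, and put

$$D=\{\sigma:|R(\sigma,\sigma^a)(x)-A_{an}|<\delta\text{ for all }a<n\text{ and all }x\}.$$

By compactness and Lemma 1, there are $\delta,b>0$, with $\delta$ as small as we wish, such that for large $N$ in the subsequence

$$\nu\big(E_\delta,\ \sigma^{n+1}\in D,\ \min_xR_{n,n+1}(x)<q^*+2\delta\big)\le e^{-2bN}.\tag{21}$$

Let $w_0=\mu[0,q^*+\delta]>0$ and $\epsilon=w_0/(2n+6)$. Choose an admissible $f$ with $0\le f\le1+\epsilon$ on $[0,1]$, $f\le\epsilon$ on $[0,q^*+\delta]$, and $f\ge1$ on $[q^*+2\delta,1]$. Then $\mu(f)\le1-w_0+\epsilon$. Write $\bar f=\bar f(\cdot,\sigma^n)$ and $t=\theta N$, with $0<\theta\le b$.

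Let $E'$ be the part of $E_\delta$ on which

$$H_f(\sigma^n)/N\ge f(1)-\mu(f)-\epsilon,\qquad\Omega(D\cap\{\bar f<1\})\le e^{-bN},\qquad\Omega(\bar f\le\epsilon)\ge e^{-\epsilon t}.$$

The rest of $E_\delta$ is negligible. For the first two conditions this follows from (20) and (21). The third fails with probability at most $e^{-\epsilon t}$, because $\sigma^1$ itself lies in $\{\bar f\le\epsilon\}$.

On $E'$, the tilted measure $\Omega'\propto e^{-t\bar f}\Omega$ satisfies

$$\Omega'(D)\le w:=2e^{-(1-2\epsilon)t},\qquad\prod_{a\le n}\Omega'(\sigma^a)\ge e^{-t(f(1)+(n-1)\epsilon)}\prod_{a\le n}\Omega(\sigma^a).$$

Since $\sigma^n\in D$ on $E_\delta$, we have $\nu(E_\delta,\ \Omega(D)\le w)\le w$. In this probability, apply the Cameron–Martin shift $H\to H-t(\bar f-f_0)$ for each fixed $\sigma^1,\dots,\sigma^n$. It replaces $\Omega$ by $\Omega'$ and inserts the density $\exp(\theta H_f(\sigma^n)-\frac12\theta^2\operatorname{Var}H_f)$. Thus

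$$w\ge\nu(E')\,e^{-t(\mu(f)+n\epsilon+K\theta)},\qquad\text{so}\qquad\nu(E')\le2e^{-t(w_0/2-K\theta)}.$$

For small $\theta$ this contradicts attainability, which proves the claim.

Label the non-ultrametric triple so that $A_{12}<A_{13}\le A_{23}=q^*$. Duplicate until each replica has $k$ copies. The result is a Gram matrix of unit vectors. The barycenters $v_i$ of the three groups satisfy $|v_2-v_3|^2\le2/k$. Hence $A_{13}-A_{12}=v_1\cdot(v_3-v_2)\le\sqrt{2/k}$, which is false for large $k$. ∎

From now on, continuous functions of trees are extended continuously to all overlap matrices.

**Lemma 3.** *Let $F$ be a nonrandom function of $n$ replicas, bounded by a power of $N$. Let $\varphi$ be a continuous function of the global overlaps of $n+k$ replicas, and let $\pi\varphi$ be its average over the last $k$ under (6). Then*

$$\nu(F\varphi)=\nu(F\,\pi\varphi)+o(1)\,(1+\nu|F|).$$

*Proof.* We may assume that $F\ge0$ and that $\nu(F)$ is bounded below along the subsequence considered. Negligible events remain negligible under $\nu(F\,\cdot)/\nu(F)$. By Lemmas 1 and 2, every limit law of $\bar R$ under this measure is carried by trees.

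Let $F'$ be $F$ times a continuous function of the overlaps of $n'\ge n$ replicas. For $a\le n'$, Gaussian integration by parts gives

$$N^{-1}\nu(F'H_f(\sigma^a))=\nu\Big(F'\Big[\sum_{b\le n'}\bar f(\sigma^a,\sigma^b)-n'\bar f(\sigma^a,\sigma^{n'+1})\Big]\Big).$$

By (20) and Lemma 1, the limit law satisfies (6) conditionally on the first $n'$ replicas. This determines the law of the added replicas. ∎

Taking $F=1$ and $n=1$ shows that $\bar R$ converges to the Ruelle cascade array.

## 5. The Gaussian limit

*The cavity spins*

We adapt the cavity method of [10], removing one spin from every site. Write $\sigma=(\rho,\varepsilon)$ with $\varepsilon_x=\sigma_{x,N}$. A superscript $-$ means that these spins are omitted from the sums (1) and (3). Thus

$$Z_{ab}(e)=Z^-_{ab}(e)+N^{-1/2}\eta_{ab}(e),\qquad\eta_{ab}(e)=\sum_xe(x)\varepsilon^a_x\varepsilon^b_x.$$

Let $H^-(\rho)$ have covariance (2) with $R^-$ in place of $R$. This is our model with $N-1$ spins per site and a mixture tending to $\xi$, so Sec. 4 applies to its measure $\nu_-$. Put

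$$H_0=H^-(\rho)+\sum_x\varepsilon_xz_x(\rho),$$

where the $z_x$ are independent centered Gaussian fields with covariance $\xi'(\bar R^-)$. Let $\nu_t$ belong to $\sqrt t\,H+\sqrt{1-t}\,H_0$, with independent summands and the same external field.

**Lemma 4.** *Let $F(\rho^1,\dots,\rho^n)$ be as in Lemma 3, and let $u$ be a function of the cavity spins of these replicas. Then*

$$\nu_0(Fu)=\nu_-\big(F\,[u]_{\bar R^-}\big)+o(1)(1+\nu_-|F|).$$

*Here $[\,\cdot\,]_A$ is the average in which the spins at each site have the law used in (9), independently over the sites.*

*Proof.* For fixed $\rho^1,\dots,\rho^n$, we must average over $z$ the ratio

$$\sum_\varepsilon u(\varepsilon)\prod_{a,x}e^{\varepsilon^a_x(h+z_x(\rho^a))}\Big/\;\Omega^-\Big(\prod_x2\cosh(h+z_x)\Big)^n.$$

Truncate the fields and approximate the reciprocal by a polynomial, as in [14, Theorem 1.3]. This approximates the $z$-average by the $\Omega^-$-average of a continuous function of the overlaps with finitely many additional replicas. The approximation is uniform in $\Omega^-$ and in the $\rho^a$.

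By Lemma 3, the assertion therefore holds with some function of the tree $A$ in place of $[u]_A$. That function is jointly continuous in $A$ and $\mu$. So it suffices to identify it when $\mu$ is finitely supported and charges every off-diagonal entry of $A$, in which case it is computed on a finite Ruelle cascade.

There the Bolthausen–Sznitman invariance [20,14] applies. Reweighting preserves the law of the tree, and the fields along its branches acquire the transition kernels of $X$; compare [21]. These kernels factorize over the sites. ∎

Since $e$ and $e'$ are orthogonal to the constants,

$$[\eta_{ab}(e)\,\eta_{cd}(e')]_A=\delta_{ee'}C_{ab,cd}.\tag{22}$$

*The linearized equation*

At finite $N$, define $\sum'$ by (7), with the new replica drawn from the Gibbs measure. An iterated sum of this kind is the value at $n=0$ of the polynomial obtained by letting the indices range over $1,\dots,n$. Such sums therefore commute.

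Let $\Delta_{cd}$ be the covariance of $H$ minus that of $H_0$. It is bounded, and constant for $c=d$. For $c\ne d$, Taylor's formula gives

$$\Delta_{cd}=N^{-1/2}\xi''(\bar R^-_{cd})\sum_e\kappa_eZ^-_{cd}(e)\,\eta_{cd}(e)+O\big((1+|Z_{cd}|^2)/N\big),\tag{23}$$

where $|Z_{cd}|$ is the norm of the vector of modes. Integration by parts gives

$$\frac d{dt}\nu_t(f)=\nu_t\Big(f{\sum_{c<d}}'\Delta_{cd}\Big).\tag{24}$$

In particular, the $\nu_t$ are comparable on nonnegative functions of a fixed number of replicas.

Put $\mathcal N_k=\nu((1+|Z_{12}|)^k)$, and write $\simeq$ for equality up to $o(\mathcal N_k)$. By Hölder's inequality, $\mathcal N_k$ controls products of $k$ modes. Lemma 1 gives

$$N^{-1/2}\mathcal N_{k+1}=o(\mathcal N_k).\tag{25}$$

Consider a polynomial of degree at most $k$ in the modes, with coefficients continuous in $\bar R$. By (23)–(25) and Lemma 4, its $\nu$-average agrees up to $\simeq$ with the $\nu_0$- and $\nu_-$-averages of its version without the cavity spins.

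Now let $F$ be such a polynomial, of degree at most $k-1$ and with smooth coefficients. The symmetry among the spins at a site gives $\nu(FZ_{ab}(e))=\sqrt N\,\nu(F\eta_{ab}(e))$. Expanding $F$ in the cavity spins and using Lemma 4 and (22), we get

$$\nu(FZ_{ab}(e))\simeq\sqrt N\,\nu(F^-\eta_{ab}(e))+\sum_{c<d}\nu\Big(C_{ab,cd}\frac{\partial F}{\partial Z_{cd}(e)}\Big).$$

Expand the first term on the right around $t=0$.

- The zeroth order term $\nu_0(F^-\eta_{ab}(e))$ is **exactly zero**. Indeed, given the $\rho^a$, the cavity spins are exchangeable over the sites, and $\sum_xe(x)=0$.
- The first order term is evaluated by (23), Lemma 4 and (22).
- The second order remainder is $O(N^{-1/2}\mathcal N_{k+1})$, which is $o(\mathcal N_k)$ by (25).

The result is

$$\nu\Big(F{\sum_{c<d}}'(1-\kappa_eB)_{ab,cd}Z_{cd}(e)\Big)\simeq\sum_{c<d}\nu\Big(C_{ab,cd}\frac{\partial F}{\partial Z_{cd}(e)}\Big).\tag{26}$$

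By uniform approximation, this also holds when the coefficients of $F$ are only continuous.

*Its solution*

By Theorem 1, $Y=(1-\kappa_eB)^{-1}$ exists and is continuous. Apply (26) to $FY_{12,ab}$, separately for each pattern of coinciding indices, and take $\sum'_{a<b}$.

On the left, interchange the two sums. For fixed $c,d$, apply Lemma 3 to the sum over $a,b$, with test function $FZ_{cd}(e)$. It turns this sum into the product (8), which is the identity matrix. On the right, Lemma 3 produces $YC$. Hence

$$\nu(FZ_{12}(e))\simeq\sum_{c<d}\nu\Big(G^{\kappa_e}_{12,cd}\frac{\partial F}{\partial Z_{cd}(e)}\Big).\tag{27}$$

For even $k$, take $F=Z_{12}(e)^{k-1}$ and sum over $e$. This gives $\mathcal N_k\le K\mathcal N_{k-2}+o(\mathcal N_k)$, so all moments are bounded by induction.

The errors in (27) are therefore $o(1)$. In any limit law, (27) is Wick's recursion for the conditional moments of the modes given $A$. These moments determine the Gaussian law, and Theorem 2 follows.

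*The free energy*

Let $\Pi$ be the matrix with all entries $1/|V|$, and put $\psi_t=t\psi+(1-t)\Pi$. At $t=0$ we have the mean field model. The modes are the same for all $t$, with eigenvalues $t^2\kappa_e$. Differentiating the covariance (2) gives

$$\frac d{dt}\mathbb E\log\mathcal Z_N(\psi_t)=-\frac t2\sum_e\kappa_e\,\nu\big(\xi''(\bar R_{12})Z_{12}(e)^2\big)+O(N^{-1/2}\mathcal N_3),$$

where the averages belong to the model $\psi_t$. The proof of Theorem 2 applies along any convergent sequence $t_N$, so the moments are bounded uniformly in $t$. Dominated convergence and the substitution $\kappa=t^2\kappa_e$ yield (11).

*Other mixtures and zero field*

By a diagonal argument, the Corollary reduces to the continuity of the limits in $(\xi,h)$. Uniqueness of the minimizer gives $\mu_j\to\mu$, and hence $\gamma_j\to\gamma$ and $C_j\to C$ uniformly.

Let $\kappa_*=\max_e\kappa_e$, and choose $\bar q<1$ above all the supports. For large $j$, the supports lie in

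$$S'=\{q\le\bar q:\ \kappa_*\gamma(q)\le(1+\kappa_*)/2\}.$$

On $S'$, Sec. 3 bounds $Y_j=(1-\kappa B_j)^{-1}$ uniformly for $\kappa\le\kappa_*$. With products taken for $\mu_j$,

$$G_j-G=Y_j\big(C_j-(1-\kappa B_j)G\big).$$

The bracket tends to zero uniformly, by the continuity of $\pi_A$ in $\mu$. This proves the Corollary.

## 6. The long wavelength behaviour

We prove Theorem 4, using Lopatto's description of $\mu$ [22]. Its support is an interval, with a smooth density in the interior. If $h\ne0$, the density is bounded and $a_-=\mu(\{q_-\})>0$.

Take $S=\operatorname{supp}\mu$, so that $\gamma=1$ on $S$. Put $\epsilon=1-\kappa$ and $Y=(1-\kappa B)^{-1}=1+\kappa\beta^2G^\kappa$. We discretize as in Sec. 3, with $p_0=0$. Errors that vanish as the cells shrink at fixed $\kappa$ are omitted.

*Reduction to a trace*

With $W=W_0$ and $T=\kappa L_0^BW$, eq. (18) gives $L_0^YW=\epsilon^{-1}T(\epsilon+T)^{-1}$. Therefore

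$$\sum_rW(r)L^Y_0(r,r)=\epsilon^{-1}\Theta,\qquad\Theta=\operatorname{Tr}\,T(\epsilon+T)^{-1}.\tag{28}$$

Apply the Corollary to two sites with eigenvalue $\kappa$. Every tree over $S$ is in the support of the cascade, so by continuity $Y$ is a covariance on every such tree.

The element $Y_j^{r,r}$ is the limiting variance of an average over many pairs at mutual cross overlap $j$, and $Y_{j-1}^{r,r}$ is the covariance of two such averages. By the Cauchy–Schwarz inequality,

$$0\le Y_0^{r,r}\le\dots\le Y_{R+1}^{r,r}\le Y^r_{R+1,R+1}.$$

Thus $Y^r_{R+1,R+1}\ge L_0^Y(r,r)$. It follows that $\int Y_{12,12}\,d\mu\ge\Theta/(2\epsilon)$.

*The size of the trace*

For a real vector $v$, put $F(s)=\sum_{q_r>s}\mu_rv_r$. We claim that, in $\ell^2(W)$,

$$c\int_0^1F^2\le\langle v,Tv\rangle,\qquad\langle v,Tv\rangle+\langle v,B_0Wv\rangle\le K\int_0^1F^2,\tag{29}$$

where $B_0$ is the matrix $(B_0^{r,s})$.

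Let $u=\sum\mu_rv_rm_r=m(0)\sum\mu_rv_r+\int F\,dm$. The first term vanishes if $h=0$. Otherwise $q_->0$, so its square is at most $K\int F^2$. Since $\gamma$ is bounded below, $\mathbb Eu^2\ge c\int F^2$. Burkholder's inequality gives $\mathbb Eu^4\le K(\int F^2)^2$.

The term $j=R+1$ of (15) gives $\langle v,Tv\rangle\ge c\,\mathbb E[u^2(1-m_R^2)]$. By Hölder's and Jensen's inequalities,

$$(\mathbb Eu^2)^3\le\mathbb E[u^2(1-m_R^2)]\;\mathbb Eu^4\;\mathbb E\cosh^2X(1).$$

This proves the lower bound in (29).

For the upper bound, the weighted increments in (15) are the martingale increments of $\varepsilon u-\frac12\sum\mu_rv_rm_r^2$. Both forms are thus bounded by a multiple of its second moment. That moment is at most $K\int F^2$, by Itô's formula for $m^2$.

Now $\int F^2$ is the quadratic form of the Brownian covariance $\min(q,q')$. On $L^2(\mu)$, the $i$-th eigenvalue of this kernel is at least $ci^{-2}$, since $\mu$ has a density bounded below on some interval. For $h\ne0$ it is also at most $Ki^{-2}$. The min-max principle gives $\Theta\ge c\epsilon^{-1/2}$, and $\Theta\le K\epsilon^{-1/2}$ if $h\neq0$. The lower bound in Theorem 4 follows.

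*The upper bound*

Let $h\ne0$. Then $p_j\ge a_-$ for $j\ge1$, and so $Y^{r,r}_{R+1}\le Y^{r,r}_0+4L^Y_0(r,r)/a_-$.

The mixed differences of $\lambda^Y=\sum_i(\kappa\lambda^B)^i$ are nonnegative by (16), and they sum to $1/\epsilon$. Hence

$$Y^r_{R+1,R+1}\le2Y^{r,r}_{R+1}+\frac1{a_-^2\,\epsilon}.$$

It remains to bound $Y_0^{r,r}$. Divide (19) at $k=0$ by $p_0$ and let $p_0\to0$. Writing $\delta_0$ for the first coordinate vector, we find

$$Y_0=\kappa(\epsilon+T)^{-1}B_0(\epsilon+T^\top)^{-1}+4\epsilon\,L^Y_0\delta_0\delta_0^\top L^Y_0.$$

By (29) we have $B_0W\le KT$. Also $\|L_0^YW\|\le1/\epsilon$ and $W(0)\ge2a_-$. Therefore $\operatorname{Tr}(Y_0W)\le K(\Theta+1)/\epsilon$. Together with (28), this gives $\int Y_{12,12}\,d\mu\le K\epsilon^{-3/2}$ and completes the proof of Theorem 4.

## Appendix

We prove Lemma 1. The interleaving of exponents below is due to Talagrand [19], its control formulation to Chen [7], and the martingale form of the control problem to Mourrat [23].

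Fix $u\in[-1,1]^V$ and put $v=\psi u$. Restrict the partition function of two replicas to $\max_x|R_{12}(x)-u_x|<\delta$. Let $\mathcal F(u)$ be the limit, as $\delta\to0$, of the limsup of $N^{-1}\mathbb E\log$ of this quantity. By Gaussian concentration and compactness, it suffices to show that $\mathcal F(u)\ge2|V|\mathcal P$ forces $u$ to be a constant belonging to $S$.

*The interpolation bound*

For $\tau=(y,s)\in V\times[0,1]$, put

$$\iota(\tau)=\operatorname{sign}(v_y)\,1_{s<|v_y|},\qquad a(\tau)=\frac{\zeta(s)}{1+|\iota(\tau)|}.$$

Order these points lexicographically by $(a,s,y)$. With the measure $ds$ they form a time interval, which runs through each copy of $[0,1]$ in its natural order. Let $s_y(\tau)$ be the point reached in copy $y$ at time $\tau$.

Site $x$ has the clock $t_x(\tau)=\sum_y\psi_{yx}\xi'(s_y(\tau))$. Let $(W^1_x,W^2_x)$ be a Gaussian martingale with covariance $\begin{pmatrix}1&\iota\\ \iota&1\end{pmatrix}dt_x$. For terminal random variables $\alpha^l_x\in[-1,1]$, let $\alpha^l_x(\tau)$ be their martingales, and put

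$$dw_\alpha=\tfrac12\sum_x\mathbb E\big[(\alpha^1_x)^2+(\alpha^2_x)^2+2\iota\,\alpha^1_x\alpha^2_x\big](\tau)\,dt_x-(1+|\iota|)\,s\,\xi''(s)\,ds.$$

Let $\mathsf s(\alpha)$ be the entropy of a spin with mean $\alpha$. For every nondecreasing $\tilde a$ with values in $[0,1]$ and every $\lambda\in\mathbb R^V$,

$$\mathcal F(u)\le\sup_\alpha\Big\{\sum_{x,l}\mathbb E\big[\alpha^l_x(h+W^l_x)+\mathsf s(\alpha^l_x)\big]+\sum_x\lambda_x(\mathbb E\alpha^1_x\alpha^2_x-u_x)+\int\tilde a\,dw_\alpha\Big\}+\frac{|\lambda|^2}2.\tag{A.1}$$

By continuity it is enough to prove this for step functions $\tilde a$. Use Guerra's interpolation [19] with a cascade having these exponents. To term $y$ of (2) assign the $2\times2$ overlap path $Q_y$ with diagonal $s_y(\tau)$ and off-diagonal entry $\operatorname{sign}(v_y)\min(s_y(\tau),|v_y|)$. The endpoint of this path matches the constraint up to $O(\delta)$. The remaining error is minus a sum of terms $\xi(r)-\xi(Q)-\xi'(Q)(r-Q)$, which are nonnegative by convexity.

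Release the constraint with the multipliers $\lambda_x$. At each site this leaves a Parisi recursion for a pair of fields. Writing $d\Sigma$ for the covariance of $(W_x^1,W_x^2)$, the recursion equals the supremum over adapted controls $b$ of [6,7]

$$\mathbb E\Big[\log\sum_{\varepsilon^1,\varepsilon^2}e^{\varepsilon^1X^1+\varepsilon^2X^2+\lambda_x\varepsilon^1\varepsilon^2}-\frac12\int\tilde a\;b\cdot d\Sigma\,b\Big],\qquad X=h+W+\int\tilde a\,d\Sigma\,b.$$

With $\alpha^l=\tanh X^l$, the logarithm is at most $\sum_l(\alpha^lX^l+\mathsf s(\alpha^l))+\lambda_x\alpha^1\alpha^2+\lambda_x^2/2$. Completing the square in $b$ gives (A.1).

*The case of equality*

Let $\mathcal B(\alpha)$ denote the braces in (A.1) at $\tilde a=a$ and $\lambda=0$. Then

$$\begin{aligned}\mathcal B={}&\sum_{x,l}\Big(\mathbb E\big[\alpha^l_x(h+W^l_x)+\mathsf s(\alpha^l_x)\big]+\frac12\int\zeta(s)\,\mathbb E\alpha^l_x(\tau)^2dt_x\Big)-|V|\int_0^1s\,\xi''\zeta\,ds\\&-\frac14\sum_x\int\zeta(s)|\iota|\;\mathbb E\big(\alpha^1_x(\tau)-\iota\alpha^2_x(\tau)\big)^2dt_x.\end{aligned}\tag{A.2}$$

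Define $c_x(\tau)$ by $\xi'(c_x)=t_x$. A primitive of $\zeta\circ(\xi')^{-1}$ is convex, so Jensen's inequality gives $\int^\tau\zeta(s)\,dt_x\ge\int^\tau\zeta(c_x)\,dt_x$, with equality at the final time. Since $\mathbb E\alpha(\tau)^2$ is nondecreasing, replacing $\zeta(s)$ by $\zeta(c_x)$ in the first line of (A.2) can only increase it.

After this replacement, put $X^\alpha=h+W+\int\zeta(c_x)\alpha(\tau)\,dt_x$. By Itô's formula and (4), each term of the first sum equals

$$\Phi(0,h)-\frac12\,\mathbb E\int\zeta(c_x)\big(\alpha(\tau)-\Phi'(c_x,X^\alpha)\big)^2dt_x-\mathbb E\big[\log2\cosh X^\alpha-\alpha X^\alpha-\mathsf s(\alpha)\big].$$

The last bracket, taken at the final time, is at least $\frac12(\alpha-\tanh X^\alpha)^2$. Thus $\mathcal B\le2|V|\mathcal P$.

By Gronwall's lemma, any sequence approaching this value converges in $L^2$ to one fixed family $\alpha$. It is given by $\alpha_x^l(\tau)=\Phi'(c_x(\tau),X_x^l(\tau))$, where $X^l_x$ is the Parisi diffusion driven by $W_x^l$ in the clock $c_x$. From now on $\alpha$ denotes this family.

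Suppose that $\mathcal F(u)\ge2|V|\mathcal P$. Perturb $(a,0)$ by an amount $\epsilon$ in (A.1), choose maximizers up to $\epsilon^2$, and let $\epsilon\downarrow0$. They converge to $\alpha$, and we obtain three conditions.

(i) The last line of (A.2) vanishes.

(ii) $u_x=\mathbb E\alpha^1_x\alpha^2_x$ for all $x$, by varying $\lambda$.

(iii) If $a$ is constant and less than one on $(\tau_1,\tau_2)$, and strictly larger afterwards, then $\int_{\tau_1}^{\tau_2}dw_\alpha\ge0$. For this, raise $a$ after $\tau_1$ to the maximum of $a$ and that constant plus $\epsilon$.

Condition (i) says that $\alpha^1_x(\tau)=\iota\alpha^2_x(\tau)$ for $dt_x$-almost every $\tau$ with $\iota\ne0$ and $a>0$. The sign $-1$ is impossible, because both martingales have mean $\Phi'(0,h)\ne0$. With the sign $+1$ they agree at all earlier times. Since $\Phi'$ is strictly increasing in space, we conclude that

$$W^1_x=W^2_x\text{ up to }dt_x\text{-almost every time with }\iota\ne0\text{ and }a>0.\tag{A.3}$$

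Write $x\sim y$ if $\psi_{yx}>0$, and let $v_*=\min_yv_y$ be attained at $y_0$.

*Overlaps below $q_-$*

Suppose that $v_*<q_-$, and let $x\sim y_0$. Then $W^1_x$ and $W^2_x$ already differ during the initial period in which $a=0$. By (A.3), $|v_y|\le q_-$ for all $y\sim x$. Condition (ii) becomes

$$u_x=\tilde\Gamma\Big(\sum_y\psi_{yx}\xi'(v_y)\Big),\qquad\tilde\Gamma(c)=\mathbb E\,\Phi'(q_-,h+z_1)\,\Phi'(q_-,h+z_2).$$

Here $z_1,z_2$ are centered Gaussians with variance $\xi'(q_-)$ and covariance $c$.

The derivative $\tilde\Gamma'(c)=\mathbb E\,\Phi''(q_-,h+z_1)\Phi''(q_-,h+z_2)$ is positive. By the strict Cauchy–Schwarz inequality, the function $r\mapsto\tilde\Gamma(\xi'(r))$ has slope less than $\gamma(q_-)\le1$ on $(-q_-,q_-)$. Its value at $q_-$ is $q_-$. Hence $u_x\ge\tilde\Gamma(\xi'(v_*))>v_*$ for all $x\sim y_0$. This contradicts $v_*=\sum_x\psi_{y_0x}u_x$.

*Overlaps from $q_-$ upwards*

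We now have $v_*\ge q_-$. By (A.3), at each site all correlated increments precede all independent ones. So (ii) reads

$$u_x=\Gamma(\hat c_x),\qquad\xi'(\hat c_x)=\sum_y\psi_{yx}\xi'(v_y).$$

Suppose first that $v_*\in S$. Then $u_x\ge\Gamma(v_*)=v_*$, with equality only if $v_y=v_*$ for all $y\sim x$. Equality must hold for every $x\sim y_0$. Irreducibility of $J$ propagates it to all sites, so $u\equiv v_*$, as required.

Suppose finally that $v_*\notin S$. Let $q'<v_*$ be the nearest point of $\operatorname{supp}\mu$ on the left. Let $q''$ be the nearest point on the right, or $1$ if there is none, and put $\hat v_y=\min(v_y,q'')$.

There are times $\tau_1<\tau_2$ with $s_y(\tau_1)=q'$ and $s_y(\tau_2)=\hat v_y$ for all $y$. Between them $a=\zeta(q')/2>0$, and afterwards $a$ is strictly larger. Up to $\tau_2$ the two diffusions coincide at every site. Let $\Psi$ be a primitive of $\Gamma\circ(\xi')^{-1}$, which is convex. Jensen's inequality gives

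$$\frac12\int_{\tau_1}^{\tau_2}dw_\alpha=\sum_x\big[\Psi(t_x(\tau_2))-\Psi(\xi'(q'))\big]-\sum_y\int_{q'}^{\hat v_y}s\,\xi''ds\;\le\;\sum_y\big[g(\hat v_y)-g(q')\big].$$

Every term of the last sum is nonpositive, since $q'$ maximizes $g$. The term $y_0$ is negative, since $\hat v_{y_0}=v_*\notin S$. This contradicts (iii), and Lemma 1 is proved.
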